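# The Steiner ratio of count matroids and a constant factor approximation

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the metric Steiner problem for count matroids one looks for a shortest simple $(k,l)$-tight graph that contains a given set of terminals in a finite metric space. For the counts $(k,k+1)$, $k\ge2$, Jordán, Kobayashi, Mahara and Makino gave a $(k+1)$-approximation algorithm and placed the Steiner ratio between $\frac1{k+1}$ and $\frac12$.

We prove that the Steiner ratio equals $\frac{l}{k(k+1)}$ whenever $1\le l\le 2k-1$. Thus it is $\frac1k$ for the counts $(k,k+1)$, and the metric shortest rigid subgraph problem in the plane has a 2-approximation algorithm.

We then remove the dependence on $k$ from the approximation factor. We give a 28-approximation algorithm for the metric problem for all $0\le l\le 2k-1$, which is polynomial even when $k$ and $l$ are part of the input. For the counts $(k,k+1)$ our results give the factor $\min\{k,19\}$.

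**Keywords:** Count matroid; Steiner ratio; Rigid graph; Facility location

## 1 Introduction

Let $k\ge1$ and $0\le l\le 2k-1$ be integers. Graphs are simple unless stated otherwise, and $i_H(X)$ is the number of edges of $H$ with both ends in $X$. A graph $H=(W,F)$ is $(k,l)$-*sparse* if $i_H(X)\le k|X|-l$ whenever $X\subseteq W$ and $|X|\ge2$. It is $(k,l)$-*tight* if, in addition, $|F|=k|W|-l$. The sparse edge sets of a graph are the independent sets of its *count matroid* [8, 11].

An instance of the *metric shortest $T$-$(k,l)$-tight subgraph problem* consists of a complete graph $G=(V,E)$, non-negative lengths $w$ that satisfy the triangle inequality, and a non-empty set $T\subseteq V$ of terminals. The task is to find a $(k,l)$-tight subgraph of minimum length whose vertex set contains $T$. We denote this minimum by $OPT$. For $k=l=1$ this is the Steiner tree problem. For $(k,l)=(2,3)$ it asks for a shortest subgraph containing $T$ that is generically rigid in the plane.

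For $S\subseteq V$ let $c(S)$ be the length of a shortest $(k,l)$-tight spanning subgraph of $G[S]$, when there is one. The greedy algorithm finds such a subgraph in polynomial time [8]. The *Steiner ratio* is the infimum of $OPT/c(T)$ over the instances in which $c(T)$ is defined and positive.

### 1.1 Previous work

The Steiner ratio of trees in general metric spaces is $\frac12$, see [1]. The problem for count matroids was introduced by Jordán, Kobayashi, Mahara and Makino [7]. They showed that the metric problem for $(2,3)$ is NP-hard, and that it is polynomial for fixed $|T|$. Their approximation theorem [7, Theorem 4.2] states that
$$c(T)\le(k+1)\,OPT\qquad\text{if } l=k+1,\ k\ge2,\ |T|\ge2k.$$
Its proof takes a short spanning tree of an optimal solution, shortcuts it to a cycle on $T$, and uses the $k$-th power of this cycle. They also announce similar results for $l=k$. As open problems they list better approximation factors, better bounds on the Steiner ratio, other parameters, and rigidity in higher dimensions.

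We know of no later improvement of these bounds. Recent work of Hajiaghayi and Mittal [4] includes a covering theorem that applies to count matroids, but it is aimed at exact algorithms.

### 1.2 Motivation and new results

The theorem of [7] raises two questions. How much is lost by using terminals only? Must the approximation factor grow with $k$?

Section 3 answers the first question for all $1\le l\le2k-1$: the Steiner ratio is exactly $\frac{l}{k(k+1)}$ (Theorem 3.4). For rigid graphs in the plane it is therefore $\frac12$, and the approximation factor drops from 3 to 2. The difficult range is $l>k$, where a tight graph does not contain $l$ edge-disjoint spanning trees. We grow balls around the terminals, as in the moat arguments for Steiner trees [2], but we count the degrees of freedom of their intersection graph instead of its components.

It follows that a factor independent of $k$ requires non-terminal vertices. In Section 4 we choose them by solving a facility location problem. This gives the factor 28 for all $0\le l\le 2k-1$ (Theorem 4.3). Together the two results give the factor $\min\{k,19\}$ for the counts $(k,k+1)$, $k\ge2$ (Corollary 4.4). Opening facilities and then connecting them is a familiar plan in network design [3]. The work here lies in showing that every tight graph can pay for the facilities.

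In Section 5 we show that the metric Steiner ratio for generic rigidity is at least $\frac16$ in every dimension.

## 2 Preliminary results

We write $x_+=\max\{x,0\}$ and $w(vv)=0$, and we put
$$K=\binom{k+1}2,\qquad m=(l-k)_+,\qquad \lambda=\min\{k,l\}=l-m .$$
Note that $K\ge2k-1\ge l$ and $m\le k-1$. We usually omit the prefix $(k,l)$, and we call a graph $(k,l)$-*rigid* if it has a tight spanning subgraph.

Let $N$ be the least integer $n\ge k+1$ with $\binom n2\ge kn-l$. Then $N=2k+1$ if $l<k$, $N=2k-1$ if $l=2k-1\ge3$, and $N=2k$ otherwise. For $3\le n\le k$ we have $kn-\binom n2\ge3k-3>l$. Hence every tight graph with at least three vertices has at least $N$ vertices.

### 2.1 Orientations

**Lemma 2.1.** *Let $H=(W,F)$ be tight, and let $\mu:W\to\{0,\dots,k\}$ satisfy $\mu(W)=l$. Then $H$ has an orientation in which each vertex $v$ has out-degree $k-\mu(v)$.*

*Proof.* By Hakimi's theorem [5] it suffices that $i_H(X)\le k|X|-\mu(X)$ for all $X\subseteq W$, with equality for $X=W$. This follows from $\mu\le k$ for singletons, and from tightness for larger sets. □

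Given this orientation, we add a new vertex, the *sink*, and $\mu(v)$ *sink arcs* from each $v$ to the sink. Let $\delta(X)$ be the number of arcs leaving $X\subseteq W$, sink arcs included. Then $\delta(X)=k|X|-i_H(X)$, so
$$\delta(X)=k\ \text{ if }|X|=1,\qquad \delta(X)\ge l\ \text{ if }|X|\ge2. \tag{1}$$
In particular, at least $\lambda$ of the $l$ sink arcs leave each component of $H$. If $l\ge1$ then $2\lambda>l$, so $H$ is connected.

### 2.2 Joining rigid graphs

The following facts are essentially standard, cf. [8].

**Lemma 2.2.** *Let $H_1,H_2$ be $(k,l)$-rigid graphs on vertex sets $A_1,A_2$, each of size at least two.*

*(i) Adding to $H_1$ a new vertex with $k$ neighbours preserves $(k,l)$-rigidity.*

*(ii) The graph $H_1\cup H_2$ has rank at least $k|A_1\cup A_2|-2l$ in the count matroid. It is $(k,l)$-rigid if $|A_1\cap A_2|\ge2$.*

*(iii) Let $x_i\in P_i\subseteq A_i$ and $|P_i|=k$ for $i=1,2$, with $x_1\ne x_2$. Then $H_1\cup H_2$ can be made $(k,l)$-rigid by adding at most $l$ edges, each joining $x_1$ to $P_2$ or $x_2$ to $P_1$.*

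*Proof.* We may assume that $H_1$ and $H_2$ are tight. Part (i) follows directly from the counts.

For (ii), orient $H_2$ by Lemma 2.1, with $\mu$ supported on $A_1\cap A_2$ if this set has at least two vertices. Keep the edges of $H_1$ and those edges of $H_2$ whose tail is outside $A_1$. This gives $k|A_1\cup A_2|-l-\mu(A_2-A_1)$ edges. A set $X$ with $|X\cap A_1|\ge2$ induces at most $k|X\cap A_1|-l+k|X-A_1|$ of them. Any other set induces edges of $H_2$ only. So the edges kept form a sparse graph, which proves (ii).

For (iii), first add all the permitted edges. By (i), both $A_1+x_2$ and $A_2+x_1$ now induce $(k,l)$-rigid graphs. They share $x_1$ and $x_2$, so their union is $(k,l)$-rigid. By the rank bound in (ii), at most $l$ of the added edges are needed. □

### 2.3 Rigidity in $k$ dimensions

Fix a generic map $p:T\to\mathbb R^k$. For a graph $J$ on $T$, let $M(J)$ be its space of *motions*, that is, of maps $\nu:T\to\mathbb R^k$ with
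$$(p(t)-p(t'))\cdot(\nu(t)-\nu(t'))=0\qquad\text{for all }tt'\in E(J).$$
Linear independence of these equations defines the rigidity matroid $\mathcal R_k(T)$ on the edges of $G[T]$. In it, $J$ has rank $k|T|-\dim M(J)$. A complete graph on $q\ge k$ vertices has rank $kq-K$, see [11].

**Lemma 2.3.** *Let $|T|\ge N$ and let $B$ be a base of $\mathcal R_k(T)$. Then $G[T]$ has at least $K-l$ edges outside $B$, and adding any $K-l$ of them to $B$ gives a tight graph on $T$.*

*Proof.* We have $|B|=k|T|-K$ and $\binom{|T|}2\ge k|T|-l$, which gives the first claim and the right number of edges. If $|X|\ge k$, then $X$ induces at most $(k|X|-K)+(K-l)$ edges of the resulting graph. If $2\le|X|<k$, then $\binom{|X|}2\le k|X|-(2k-1)$. □

In particular, every complete graph with at least $N$ vertices is $(k,l)$-rigid.

## 3 The Steiner ratio

In this section $l\ge1$, $|T|\ge N$, and $H=(W,F)$ is a tight subgraph of $G$ with $T\subseteq W$. Let $d$ be the shortest path distance in $H$. Then $d\ge w$, with equality on the edges of $H$.

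For $t\in T$, let $d_1(t)\le d_2(t)\le\cdots$ be the $d$-distances from $t$ to the other terminals, and put $d_0(t)=0$. Let $a(t)$ be the length of a shortest edge of $H$ at $t$, so that $a(t)\le d_1(t)$. Define
$$\varepsilon(t)=\sum_{i=1}^k\min\{d_i(t),\,2a(t)\}.$$

Choose distinct terminals $z,r$ at maximum distance $D=d(z,r)$. Let $z'\ne z$ be a terminal nearest to $z$, and let $r'\neq r$ be a terminal nearest to $r$. Orient $H$ by Lemma 2.1, with $\mu(r)=\lambda$ and $\mu(r')=m$.

We regard each arc of $H$ as a directed segment of its given length. Sink arcs are not segments. For a point $x$ at distance $\theta$ from $u$ along the arc $uv$, let
$$f_t(x)=\min\{d(t,u)+\theta,\ d(t,v)+w(uv)-\theta\}$$
be its distance from the terminal $t$. Let $\rho_1(x)\le\rho_2(x)\le\cdots$ be the numbers $f_t(x)$, $t\in T$, in sorted order. Thus $\rho_j(t)=d_{j-1}(t)$ for $t\in T$.

On each segment the functions $f_t$ and $\rho_j$ are continuous and piecewise linear, with slopes $\pm1$. Let $\ell_j$ be the total length of the parts on which $\rho_j$ decreases in the direction of the arc. For $1\le j\le k$ define the *saving*
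$$s_j=2\ell_j+2\sum_{v\in W}\mu(v)\rho_j(v).$$

We first bound the length of a shortest base of $\mathcal R_k(T)$ in terms of the savings and the error terms $\varepsilon(t)$. We then show that the savings pay both for the errors and for the $K-l$ further edges of Lemma 2.3.

### 3.1 Counting degrees of freedom

**Lemma 3.1.** *A $d$-shortest base $B$ of $\mathcal R_k(T)$ satisfies*
$$l\,d(B)\le 2K\,w(H)-\sum_{j=1}^k(k+1-j)s_j+m\sum_{t\in T}\varepsilon(t).$$

*Proof.* For $\tau>0$, let $J_\tau$ be the graph on $T$ whose edges are the pairs at $d$-distance at most $2\tau$. Put $h(\tau)=\dim M(J_\tau)$. By the greedy property, exactly $h(\tau)-K$ edges of $B$ have $d$-length greater than $2\tau$. Hence
$$d(B)=2\int_0^\infty(h(\tau)-K)\,d\tau. \tag{2}$$

Fix $\tau$, and write $J=J_\tau$ and $h=h(\tau)$. For each point $x$, the set $C(x)=\{t:f_t(x)\le\tau\}$ is a clique of $J$. After excluding finitely many values of $\tau$, we may assume that along each arc $C(x)$ changes only at finitely many interior points, and that at each of them it either grows or shrinks.

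Let $M^*$ be the dual space of $M(J)$. For $t\in T$, let $L_t\subseteq M^*$ consist of the functionals $\nu\mapsto\xi\cdot\nu(t)$, $\xi\in\mathbb R^k$. These subspaces span $M^*$. If $tt'\in E(J)$, then $\xi=p(t)-p(t')$ gives an element of $L_t\cap L_{t'}$. Since $p$ is generic, we obtain:

$(*)$ If $t_1,\dots,t_q$ are distinct neighbours of $t$ in $J$, then the spaces $L_t\cap L_{t_i}$ span a subspace of codimension at most $(k-q)_+$ in $L_t$.

Put $L(C)=\sum_{t\in C}L_t$. Adding terminals one at a time and using $(*)$, we get for all cliques $C'\subseteq C$ of $J$ that
$$\dim L(C)-\dim L(C')\le\sum_{j=|C'|+1}^{|C|}(k+1-j)_+. \tag{3}$$

Call a functional *shared* if it lies in $L(C(v))$ for at least two vertices $v\in W$. If $a(t)\le\tau$, every element of $L_t$ is shared. The elements of $L_t\cap L_{t'}$ are shared for all $t'\ne t$, since $t\in C(t)$ and $t'\in C(t')$. By $(*)$, the span of the shared functionals has codimension in $M^*$ at most
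$$b(\tau)=\sum_{t:\,a(t)>\tau}\big|\{i:1\le i\le k,\ d_i(t)>2\tau\}\big|.$$
We can therefore choose a basis $\beta_1,\dots,\beta_h$ of $M^*$ that consists of shared functionals and at most $b(\tau)$ further elements of $\bigcup_tL_t$.

For a subspace $L\subseteq M^*$, let $I(L)$ be the set of indices $i$ for which some vector of $L$ has its last non-zero coordinate, in this basis, at position $i$. The map $I$ is monotone, and Gaussian elimination gives $|I(L)|=\dim L$. Write $I(x)=I(L(C(x)))$ and
$$Z_i=\{v\in W:i\in I(v)\}.$$
If $\beta_i\in L(C(v))$, then $v\in Z_i$. So every $Z_i$ is non-empty, and at most $b(\tau)$ of these sets are singletons. By (1),
$$lh-m\,b(\tau)\le\sum_{i=1}^h\delta(Z_i)=\sum_{\text{arcs }uv\text{ of }H}|I(u)-I(v)|+\sum_{v\in W}\mu(v)|I(v)|. \tag{4}$$

Let $U_j(\tau)$ be the number of points at which $\rho_j$ crosses the value $\tau$ upwards along an arc. An index can leave $I(x)$ only where $C(x)$ shrinks. If $|C(x)|$ drops from $q$ to $q'$, then $\rho_{q'+1},\dots,\rho_q$ cross $\tau$ upwards at that point. By (3), the first sum on the right of (4) is thus at most $\sum_{j=1}^k(k+1-j)U_j(\tau)$. Also, (3) with $C'=\emptyset$ gives
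$$|I(v)|\le K-\sum_{j\le k:\ \rho_j(v)>\tau}(k+1-j).$$
Since $\mu(W)=l$, we arrive at
$$l\,(h(\tau)-K)\le\sum_{j=1}^k(k+1-j)\Big(U_j(\tau)-\mu(\{v:\rho_j(v)>\tau\})\Big)+m\,b(\tau).$$
Now integrate over $\tau$. We have $\int U_j=w(H)-\ell_j$ and $2\int b=\sum_t\varepsilon(t)$, so the lemma follows from (2). □

### 3.2 Lower bounds on the savings

**Lemma 3.2.** *The savings satisfy the following inequalities.*

*(a) For $1\le j\le k$, we have $s_j\ge lD+\sum_{t\in\{z,r\}}\big(\lambda d_{j-1}(t)-m\,d_1(t)\big)$.*

*(b) We have $s_1\ge\sum_{t\in T}\big(a(t)-d_1(t)/2\big)_+$.*

*(c) If $l>k$, then $s_2\ge k\sum_{t\in T}d_1(t)$.*

*(d) If $l>k\ge3$, then $s_3\ge\frac12\sum_{t\in T}\big(m\,d_1(t)+k\,d_2(t)\big)$.*

*Proof.* (a) By (1) and Menger's theorem there are $l$ arc-disjoint paths to the sink, of which $\lambda$ start at $z$ and $m$ start at $z'$. They use all the sink arcs. Delete these arcs, and consider one of the remaining paths $P$, from $x$ to $y$. The function $\rho_j$ decreases on a part of $P$ of length $\frac12(w(P)+\rho_j(x)-\rho_j(y))$. Therefore
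$$s_j\ge\sum_P\big(w(P)+\rho_j(x)+\rho_j(y)\big).$$
Here $w(P)\ge D-d(z,x)-d(r,y)$. As $\lambda$ of the paths end at $r$ and $m$ end at $r'$, we obtain (a).

(b) For $t\in T$, take the first edge of a shortest path in $H$ from $t$ to a nearest other terminal. Its length lies between $a(t)$ and $d_1(t)$. At distance $\theta$ from $t$ on this edge, we have $\rho_1=\min\{\theta,d_1(t)-\theta\}$.

If the edge is directed away from $t$, then $\rho_1$ decreases on a part of length at least $(a(t)-d_1(t)/2)_+$. Otherwise it decreases on a part of length $\min\{d_1(t)/2,\text{length of the edge}\}$, which is also at least $(a(t)-d_1(t)/2)_+$. Each edge is chosen by at most two terminals, and $s_1\ge2\ell_1$. This proves (b).

(c), (d) Let $j\in\{2,3\}$ and put $g_t=(\rho_j-f_t)_+$. Then $g_t(t)=d_{j-1}(t)$, and at each point at most $j-1$ of the functions $g_t$ are positive.

Divide the segments into finitely many pieces on which $\rho_j$ and all the $f_t$ and $g_t$ are linear. If $g_t$ decreases on a piece, then in the interior of that piece $g_t$ is positive and has slope $-2$, $\rho_j$ decreases, and $f_t$ increases. Give a piece the weight $1/q$ if exactly $q\ge1$ of the functions $g_t$ decrease on it. Note that $q\le j-1$.

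For $\theta>0$ put $X_t(\theta)=\{v\in W:g_t(v)>\theta\}$. Let $n_t(\theta)$ be $\mu(X_t(\theta))$ plus the total weight of the pieces on which $g_t$ decreases through the value $\theta$. Then
$$\sum_{t\in T}\int_0^\infty n_t(\theta)\,d\theta\le2\ell_j+(j-1)\sum_v\mu(v)\rho_j(v)\le s_j. \tag{5}$$

We may ignore the finitely many values taken by $g_t$ at the ends of pieces. If $\theta<d_{j-1}(t)$, then $t\in X_t(\theta)$. Each arc leaving this set contributes at least $1/(j-1)$ to $n_t(\theta)$. By (1),
$$n_t(\theta)\ge\frac{\delta(X_t(\theta))}{j-1}\ge\frac k{j-1}. \tag{6}$$
For $j=2$, inequalities (5) and (6) give (c).

For $j=3$ we claim, in addition, that $n_t(\theta)\ge l/2$ whenever $\theta<d_1(t)$. If $|X_t(\theta)|\ge2$, this follows from (1) and the first inequality of (6). So let $X_t(\theta)=\{t\}$, and let $x$ be a point on an arc leaving $t$ at which $g_t$ decreases through $\theta$.

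Suppose that $g_{t'}$ also decreases at $x$ for some $t'\ne t$. Then $f_{t'}$ increases at $x$, so $f_{t'}(x)=d(t',t)+f_t(x)$. Moreover $\rho_3(x)>f_{t'}(x)$. Hence $\theta=\rho_3(x)-f_t(x)>d_1(t)$, a contradiction. So the piece containing $x$ has weight 1. Each of the $k$ arcs leaving $t$ therefore contributes at least 1, and $n_t(\theta)\ge k\ge l/2$ as claimed.

Now (5), (6) and the claim give
$$s_3\ge\sum_{t\in T}\Big(\frac l2d_1(t)+\frac k2\big(d_2(t)-d_1(t)\big)\Big),$$
which is (d). □

**Lemma 3.3.** *We have*
$$\sum_{j=1}^k(k+1-j)s_j\ge l(K-l)D+m\sum_{t\in T}\varepsilon(t).$$

*Proof.* We distinguish three cases.

**Case 1.** $m=0$. By Lemma 3.2(a), the left side is at least $lKD$.

**Case 2.** $(k,l)=(2,3)$. Here $K=l$ and $m=1$. By (b) and (c),
$$2s_1+s_2\ge\sum_t\big(2a(t)+d_1(t)\big)\ge\sum_t\varepsilon(t).$$

**Case 3.** $k\ge3$ and $m\ge1$. Put $y_1=k$, $y_2=k-1-m$, $y_3=0$, and $y_j=k+1-j$ for $4\le j\le k$. These numbers are non-negative and sum to $K-l+2$. The left side equals $m s_2+(k-2)s_3+\sum_jy_js_j$. Applying (c), (d) and (a) to these three terms, we see that it is at least
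$$l(K-l)D+\sum_{t\in T}\Phi(t)+\sum_{t\in\{z,r\}}\Psi(t),$$
where, writing $d_i$ for $d_i(t)$,
$$\Phi(t)=mk\,d_1+\frac{k-2}2(m\,d_1+k\,d_2),\qquad \Psi(t)=lD+\sum_{j=1}^ky_j(k\,d_{j-1}-m\,d_1).$$

First let $t\notin\{z,r\}$, and put $\eta=\min\{d_1,d_2-d_1\}$. Since $a(t)\le d_1$, we have $\varepsilon(t)\le(2k-2)d_1+\eta$. Using $k\ge m+1$ and $\frac12(k-2)(k+1)\ge k-1\ge m$, we get
$$\begin{aligned}\Phi(t)&\ge m(2k-2)d_1+\frac{k-2}2\big(d_1+k(d_2-d_1)\big)\\ &\ge m(2k-2)d_1+\frac{(k-2)(k+1)}2\,\eta\ \ge\ m\,\varepsilon(t).\end{aligned}$$

Now let $t\in\{z,r\}$. In $\Psi(t)$, the term $j=1$ equals $-km\,d_1$ and the term $j=2$ is non-negative. Each term with $j\ge4$ is at least $m(d_{j-1}-d_1)$. Since $\Phi(t)\ge m(2k-2)d_1$, it follows that
$$\Phi(t)+\Psi(t)\ge lD+m\Big(d_1+\sum_{i=3}^{k-1}d_i\Big).$$
Finally $lD\ge2mD\ge m(d_2+d_k)$. So the right side is at least $m\sum_{i=1}^kd_i\ge m\,\varepsilon(t)$. □

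### 3.3 The exact value

**Theorem 3.4.** *Let $1\le l\le2k-1$. Every instance of the metric shortest $T$-$(k,l)$-tight subgraph problem with $|T|\ge N$ satisfies*
$$c(T)\le\frac{k(k+1)}l\,OPT .$$
*The Steiner ratio of the problem is exactly $\frac l{k(k+1)}$.*

*Proof.* Let $H$ be an optimal solution. By Lemmas 2.3, 3.1 and 3.3,
$$l\,c(T)\le l\,d(B)+l(K-l)D\le2K\,w(H),$$
which is the stated inequality. If $|T|<N$ and $c(T)$ is defined and positive, then $G[T]$ is a single edge. This edge is optimal, because tight graphs are connected. Hence the Steiner ratio is at least $l/(2K)$.

For the reverse bound, take disjoint sets $A_0,A_1,\dots,A_q$ of $N$ vertices each, with $q\ge3$. Edges inside a set have length 0, edges between $A_0$ and another set have length 1, and all other edges have length 2. Let $T$ consist of $k$ vertices from each of $A_1,\dots,A_q$.

Each $G[A_i]$ is $(k,l)$-rigid. By Lemma 2.2(iii) we can attach the sets $A_i$ to $A_0$ one by one, using at most $l$ edges each time. Thus $OPT\le ql$. On the other hand, a tight graph on $T$ has at least $qk^2-l-q\binom k2=qK-l$ edges of length 2. So
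$$\frac{OPT}{c(T)}\le\frac{ql}{2(qK-l)},$$
and the right side tends to $l/(2K)$ as $q\to\infty$. □

Zero lengths are not essential in this example, since a small constant can be added to all lengths.

**Corollary 3.5.** *For fixed $k$ and $1\le l\le 2k-1$, the metric problem has a polynomial time $\frac{k(k+1)}l$-approximation algorithm. In particular, there is a 2-approximation algorithm for $(k,l)=(2,3)$.*

*Proof.* If $|T|\ge N$, run the greedy algorithm on $G[T]$. Otherwise run it on every $N$-element superset of $T$, inspect also the solutions with at most two vertices, and return the best solution found. An optimal solution with at least three vertices contains one of these supersets, so Theorem 3.4 applies. □

## 4 A constant factor approximation algorithm

In the *facility location problem* each facility $u$ has an opening cost $o(u)\ge0$, and assigning a client $t$ to $u$ costs $\kappa(t,u)\ge0$. We must open some facilities and assign every client to an open one, at minimum total cost. The instance is *metric* if
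$$\kappa(t,u)\le\kappa(t,u')+\kappa(t',u')+\kappa(t',u)$$
for all $t,t',u,u'$. We use Algorithm 2 of Jain, Mahdian, Markakis, Saberi and Vazirani.

**Theorem 4.1.** [6] *For a metric instance one can find in polynomial time a solution and numbers $\alpha_t$ such that the solution has cost $\sum_t\alpha_t$, and*
$$\sum_{t\in Y}\alpha_t\le o(u)+2\sum_{t\in Y}\kappa(t,u)$$
*for every facility $u$ and every set $Y$ of clients.*

To read off this form from [6, Section 5.1], number $Y$ so that $\alpha_1\le\dots\le\alpha_q$, and put $\kappa_j=\kappa(j,u)$. The constraints established there provide numbers $r_{j,i}\ge\alpha_i-\kappa_i-\kappa_j$ with
$$\sum_{j<i}(r_{j,i}-\kappa_j)_++\sum_{j\ge i}(\alpha_i-\kappa_j)_+\le o(u).$$
Hence $q\alpha_i\le o(u)+\sum_j\kappa_j+\sum_{j<i}(\kappa_i+\kappa_j)$. Summing over $i$ and dividing by $q$ gives the stated inequality.

### 4.1 Nearest neighbours in tight graphs

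Let $v\in S\subseteq V$ with $|S|\ge N$. Order $S$ by $w$-distance from $v$, starting with $v$ itself. Let $P_S(v)$ consist of the first $k$ vertices and $Q_S(v)$ of the first $N$ vertices. Put
$$\sigma_S(v)=\sum_{u\in P_S(v)}w(uv),\qquad\psi_S(v)=\sum_{u\in Q_S(v)}w(uv).$$
We omit the subscript when $S=V$. Clearly $\sigma(v)\le\sigma_S(v)$ and $\psi(v)\le\psi_S(v)$.

The path in part (b) below is obtained by the tree packing argument of [7].

**Lemma 4.2.** *Let $H=(W,F)$ be a tight subgraph of $G$ with $n\ge3$ vertices.*

*(a) We have $\sum_{v\in W}\sigma_W(v)\le w(H)$.*

*(b) If $l\ge1$, then every edge of $G[W]$ has length at most $w(H)/\lambda$, and $G[W]$ has a Hamiltonian path of length at most $2w(H)/\lambda$.*

*(c) We have $\sum_{v\in W}\psi_W(v)\le\gamma\,w(H)$ with $\gamma=5$. If $l=k+1$ and $k\ge3$, we may take $\gamma=3+2/k$.*

*Proof.* Recall that $n\ge N\ge2k-1\ge l$.

(a) Apply Lemma 2.1 with $\mu\le1$. Then at least $k-1$ arcs of $H$ leave each vertex $v$. Their heads are distinct, so their total length is at least $\sigma_W(v)$.

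(b) Applying sparsity to both sides of a cut shows that the cut has at least $k$ edges if one side is a singleton, and at least $l$ edges otherwise. So any two vertices are joined by $\lambda$ edge-disjoint paths in $H$, which gives the first claim.

Add to $H$ $m$ parallel copies of a shortest edge $e$ of $H$. The resulting multigraph has $kn-\lambda$ edges, and each non-empty set $X$ induces at most $k|X|-\lambda$ of them. Thus every partition of $W$ into $q$ parts is crossed by at least $\lambda(q-1)$ edges. By the theorem of Tutte and Nash-Williams [9, 10], there are $\lambda$ edge-disjoint spanning trees.

As $m\le\lambda$, one of these trees has length at most $w(H)/\lambda+w(e)$. It has a spanning walk that uses two adjacent edges once each and all other edges twice. Shortcutting this walk gives the required path.

(c) Let $R_v$ be the largest distance from $v$ to a vertex of $Q_W(v)$. The triangle inequality gives $|R_u-R_v|\le w(uv)$. Moreover,
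$$\psi_W(v)=(N-1)R_v-\sum_{u\in W-v}(R_v-w(uv))_+\le(N-1-\deg_H(v))R_v+\sum_{u:\,uv\in F}w(uv).$$

Let $r$ and $r'$ be distinct vertices with the smallest and second smallest values of $R$. Orient $H$ with $\mu(r)=\lambda$ and $\mu(r')=m$. Counting only the arcs of $H$, we have
$$2k-\deg_H(v)=\mathrm{out}(v)-\mathrm{in}(v)+2\mu(v),$$
and
$$\sum_v(\mathrm{out}(v)-\mathrm{in}(v))R_v=\sum_{\text{arcs }uv}(R_u-R_v)\le w(H).$$
Consequently
$$\sum_v\psi_W(v)\le3w(H)+\Delta,\qquad\text{where }\ \Delta=2\lambda R_r+2mR_{r'}-(2k+1-N)\sum_vR_v.$$

If $l=0$, then $\Delta\le0$. If $1\le l\le k$, then $\Delta\le2lR_r\le2w(H)$ by (b). If $l>k$, then $N\le2k$ and $n-1\ge2m$, so
$$\Delta\le(2k-1)R_r+(2m-n+1)R_{r'}\le(2l-n)R_r.$$
Here $R_r\le w(H)/k$ by (b), and $2l-n<2k$. If $l=k+1$ and $k\ge3$, then $n\ge2k$, so $2l-n\le2$. This proves both bounds. □

### 4.2 The algorithm

Solutions with at most two vertices can be found by inspection, and there are no others if $|V|<N$. For $|V|\ge N$ we also carry out the following steps, and return the best solution found.

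1. Form the facility location instance with clients $T$, facilities $V$, and costs
$$o(u)=2k\,\psi(u)+2\sigma(u),\qquad\kappa(t,u)=(k+2l)\,w(tu)+\sigma(u).$$
This instance is metric, because $w$ is metric and $\sigma\ge0$.
2. Apply Theorem 4.1, and let $U$ be the set of facilities that serve at least one client.
3. Put $S=T\cup\bigcup_{u\in U}Q(u)$, and compute a shortest tight spanning subgraph of $G[S]$.

**Theorem 4.3.** *For all $k\ge1$ and $0\le l\le2k-1$, this is a 28-approximation algorithm for the metric shortest $T$-$(k,l)$-tight subgraph problem. It runs in polynomial time, also when $k$ and $l$ are part of the input. If $l=k+1$ and $k\ge3$, its factor is at most $18+12/k$.*

*Proof.* The steps are carried out only if $k<N\le|V|$, so the running time is polynomial. We may assume that an optimal solution $H=(W,F)$ has at least three vertices. Let $A=\sum_t\alpha_t$ be the cost of the solution found in Step 2.

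We first bound $A$. Let $t\in T$ and $u\in P_W(t)$. As $P_W(t)$ has $k$ vertices,
$$\sigma(u)\le\sum_{v\in P_W(t)}w(uv)\le k\,w(tu)+\sigma_W(t).$$
Hence $\sum_{u\in P_W(t)}\kappa(t,u)\le(3k+2l)\sigma_W(t)$.

Apply Theorem 4.1 to each $u\in W$ with $Y=\{t\in T:u\in P_W(t)\}$. Each terminal lies in exactly $k$ of these sets, so
$$kA\le\sum_{u\in W}o(u)+2(3k+2l)\sum_{t\in T}\sigma_W(t).$$
By Lemma 4.2(a) and (c), it follows that
$$A\le\Big(2\gamma+6+\frac{4l+2}k\Big)w(H). \tag{7}$$

Next we construct a $(k,l)$-rigid graph on $S$. For each $u\in U$ choose a client $t_u$ served by $u$. If $l\ge1$, list $U$ as $u_1,\dots,u_q$ in the order in which these clients appear on the path of Lemma 4.2(b). Then
$$l\sum_{i<q}w(u_iu_{i+1})\le\frac{2l}\lambda\,w(H)+2l\sum_{u\in U}w(t_uu). \tag{8}$$
If $l=0$, take any order and read $2l/\lambda$ as 0, so that (8) still holds. We use three kinds of edges.

- For each $u\in U$ take the complete graph on $Q(u)$. It is $(k,l)$-rigid, and its length is at most $(N-1)\psi(u)\le2k\,\psi(u)$.
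- For $i=1,\dots,q-1$, join $Q(u_{i+1})$ to $Q(u_1)\cup\dots\cup Q(u_i)$ by Lemma 2.2(iii), using the vertices $u_i,u_{i+1}$ and the sets $P(u_i),P(u_{i+1})$. The added edges have total length at most $l\,w(u_iu_{i+1})+\sigma(u_i)+\sigma(u_{i+1})$.
- Join each terminal $t$ that is still missing to all vertices of $P(u)$, where $u$ is the facility serving $t$. These edges have total length at most $k\,w(tu)+\sigma(u)$.

By Lemma 2.2 the resulting graph is $(k,l)$-rigid, and its vertex set is $S$. Adding up the lengths, and using (8) and the definitions of $o$ and $\kappa$, we obtain $c(S)\le A+\frac{2l}\lambda w(H)$. By (7) the approximation factor is at most
$$2\gamma+6+\frac{4l+2}k+\frac{2l}\lambda .$$
For $l\le k$ this is at most 24. For $l>k$ it is at most $16+(6l+2)/k<28$. For $l=k+1$ and $k\ge3$, substituting $\gamma=3+2/k$ gives $18+12/k$. □

**Corollary 4.4.** *For $k\ge2$, the metric shortest $T$-$(k,k+1)$-tight subgraph problem has a $\min\{k,19\}$-approximation algorithm that runs in polynomial time, also when $k$ is part of the input.*

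*Proof.* Use Corollary 3.5 for $k\le19$ and Theorem 4.3 for $k\ge20$. □

## 5 Concluding remarks

We do not claim that the constants of Theorem 4.3 are best possible. It also remains open whether the factor 2 can be beaten for $(k,l)=(2,3)$. By Theorem 3.4, any better algorithm must use non-terminal vertices.

### 5.1 Higher dimensions

A graph on $n\ge k+1$ vertices is *generically rigid in $\mathbb R^k$* if it has rank $kn-K$ in the $k$-dimensional rigidity matroid. Bounds on the corresponding Steiner ratio were suggested as a problem in [7, Section 6.0.2]. The proof of Lemma 3.1 gives one that is independent of the dimension.

**Theorem 5.1.** *Let $w$ be metric, let $|T|\ge k+1$, and let $H$ be a subgraph of $G$ that contains $T$ and is generically rigid in $\mathbb R^k$. Then $G[T]$ has a spanning subgraph of length at most $6w(H)$ that is generically rigid in $\mathbb R^k$.*

*Proof.* We may assume that $H$ is minimally rigid. Then $H$ is connected and has minimum degree at least $k$. Moreover $i_H(X)\le k|X|-\varphi(|X|)$ for all $X$, where $\varphi(q)=\sum_{j=1}^q(k+1-j)_+$.

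Give $k$ distinct vertices the $\mu$-values $k,k-1,\dots,1$, and give all other vertices the value 0. As $\mu(X)\le\varphi(|X|)$, Hakimi's theorem again gives an orientation with out-degrees $k-\mu(v)$. It has $K$ sink arcs, and $\delta(X)\ge\varphi(|X|)$ for all $X$.

Repeat the proof of Lemma 3.1 with $K$ in place of $l$, choosing the whole basis of $M^*$ from $\bigcup_tL_t$. Each $L_t$ contains at most $k$ basis vectors. Let $a_1(t)\le\dots\le a_k(t)$ be the lengths of the $k$ shortest edges of $H$ at $t$. If $\beta_i\in L_t$, then $Z_i$ contains every vertex within distance $\tau$ of $t$. Hence
$$\delta(Z_i)\ge K-\sum_{j\le k:\ a_j(t)>\tau}(k-j).$$
Use this bound on the left of (4), integrate, and drop the savings. This gives
$$K\,d(B)\le2K\,w(H)+2k\sum_{t\in T}\sum_{j=1}^k(k-j)a_j(t).$$
By Chebyshev's sum inequality, the inner sum is at most $\frac{k-1}2\sum_ja_j(t)$. Also $\sum_{t}\sum_ja_j(t)\le2w(H)$. So the last term is at most $2k(k-1)w(H)\le4K\,w(H)$, and $w(B)\le d(B)\le6w(H)$. □
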